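# A short proof of robust error estimates for bang-bang control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic control problems with box constraints, approximated by Tikhonov regularization and variational discretization. Under a measure condition on the almost-inactive sets and bounds on the discretization errors of the state and adjoint equations, the latter in $L^\infty$, D. Wachsmuth obtained error estimates that remain valid as the regularization parameter tends to zero. We give a short, self-contained proof of this theorem for every exponent $\kappa>0$ in the measure condition. It consists of one pointwise inequality, applied twice. The same inequality yields the a-priori parameter choice. For $\kappa\ge1$ it also shows that the discretization errors of state, adjoint, and control (in $L^1$) are at most linear in those of the equations, uniformly for bounded regularization parameters.

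**Keywords.** Optimal control, bang-bang control, Tikhonov regularization, variational discretization, robust error estimates.

**AMS classification.** 49K20, 49M25, 65K15

## 1 Introduction

This note concerns the approximation of the problem of minimizing

$$\frac12\|Su-z\|_Y^2 \tag{P}$$

over the set

$$U_{ad}:=\{u\in L^2(D):\ u_a\le u\le u_b \text{ a.e. on } D\}.$$

Here $S$ is a bounded linear operator into a Hilbert space $Y$, typically the solution operator of a partial differential equation, and $z\in Y$. Adding a Tikhonov term with parameter $\alpha\ge0$ leads to

$$\min_{u\in U_{ad}}\ \frac12\|Su-z\|_Y^2+\frac\alpha2\|u\|_{L^2(D)}^2. \tag{P$_\alpha$}$$

Replacing $S$ by an approximation $S_h$ and keeping the control space gives the variational discretization of Hinze [9],

$$\min_{u\in U_{ad}}\ \frac12\|S_hu-z\|_Y^2+\frac\alpha2\|u\|_{L^2(D)}^2. \tag{P$_{\alpha,h}$}$$

We begin with the known results. The classical estimates of the discretization error [9] contain negative powers of $\alpha$; see [7, 8] for further work on this dependence. Under a measure condition with exponent $\kappa>0$ (Assumption 1 below), the regularization error was estimated in [13, 14], and the discretization error for $\alpha=0$ in [5]. Following the adaptive approach of [11], D. Wachsmuth [12, Theorem 2.3] bounded the distance between the solutions of $(\mathrm P_\alpha)$ and $(\mathrm P_{\alpha,h})$ robustly in $\alpha$, and deduced a parameter choice rule. His proof combines an energy estimate with two results from [14]. It leads to an inequality with the state error on both sides, which is treated separately for $\kappa<2$ and $\kappa\ge2$.

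Much of the later work [2, 3, 4, 6, 10] rests on the growth inequality

$$c\,\|u-u_0\|_{L^1(D)}^{1+1/\kappa}\le (p_0,u-u_0)_{L^2(D)}\qquad\forall u\in U_{ad}, \tag{1.1}$$

where $u_0$ solves (P) and $p_0$ is its adjoint state. In [3, Lemma 8] it is traced back to [14]. It controls distances to $u_0$, and von Daniels and Hinze [4] obtain in this way robust estimates of the total error for a parabolic problem. The shortest route to the theorem of [12] that we can assemble from this literature has four parts:

1. Prove (1.1) by splitting the domain at a level of $|p_0|$ and optimizing that level.
2. Derive $L^1$-estimates of the distances of the regularized and the discrete control to $u_0$.
3. Prove the energy estimate of [12] and insert these bounds.
4. Separate the resulting products by Young's inequality.

In this note, a single perturbation lemma replaces all of these parts. We split the domain according to the size of the gradient of the *continuous regularized* problem, at the level given by the residual of the discrete solution. The relevant set does not depend on the error to be estimated, so that error never appears on the right-hand side. Nothing has to be absorbed or optimized, and the argument is the same for all $\kappa$. The lemma and the complete proof of the theorem are in Section 2. Under the same assumptions, Section 3 derives the parameter choice rule, and Section 4 sharpens the estimates for $\alpha>0$.

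Several ingredients have predecessors. Splitting at a level of the adjoint state is the first step in the proof of (1.1). Locating the set where two controls differ by a sign argument goes back at least to [5]. Both devices also appear in classification theory under the margin assumption, see [1, (1.8)]. Closest to our point of view is von Daniels [3, Definition 14, Theorem 15], who assumes a measure condition for the inactive set of $(\mathrm P_\alpha)$ in order to estimate the regularization error. We derive a related condition from Assumption 1 and apply it to the discretization error.

### Notation

We write $\|\cdot\|_q$ for the norm of $L^q(D)$. Pointwise relations hold almost everywhere. The generic constant $c$ may depend on the data, on the quantities in Assumptions 1 and 2, and on the upper bounds $\alpha_{\max}$ and $h_{\max}$. It never depends on $\alpha$ or $h$.

### 1.1 Standing assumptions

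Throughout, $(D,\Sigma,\mu)$ is a finite measure space, and $u_a,u_b\in L^\infty(D)$ satisfy $u_a\le u_b$. The operators $S$ and $S_h$, $h>0$, belong to $\mathcal L(L^2(D),Y)$, and their adjoints take values in $L^\infty(D)$. We set

$$K:=\|S^*\|_{\mathcal L(Y,L^\infty(D))},\qquad M:=\|u_a\|_\infty+\|u_b\|_\infty .$$

The closed graph theorem shows $K<\infty$. All $u,v\in U_{ad}$ satisfy $|u|\le M$ and $|u-v|\le M$.

The objective functionals are convex and continuous, and $U_{ad}$ is weakly compact. Hence $(\mathrm P_\alpha)$ and $(\mathrm P_{\alpha,h})$ have solutions $u_\alpha$ and $u_{\alpha,h}$ for every $\alpha\ge0$. Where a solution is not unique, we fix an arbitrary one. The associated states and adjoint states are

$$y_\alpha:=Su_\alpha,\quad p_\alpha:=S^*(y_\alpha-z),\qquad y_{\alpha,h}:=S_hu_{\alpha,h},\quad p_{\alpha,h}:=S_h^*(y_{\alpha,h}-z).$$

### 1.2 Optimality conditions

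The gradients of the objective functionals at the solutions are

$$g_\alpha:=\alpha u_\alpha+p_\alpha,\qquad g_{\alpha,h}:=\alpha u_{\alpha,h}+p_{\alpha,h}.$$

For every $v\in U_{ad}$ they satisfy

$$g_\alpha\,(v-u_\alpha)\ge0,\qquad g_{\alpha,h}\,(v-u_{\alpha,h})\ge0\qquad\text{a.e. on }D. \tag{1.2}$$

Indeed, the usual first-order condition is the integrated form of (1.2). To obtain the pointwise form, test it with the control that equals $v$ where the product is negative and equals the solution elsewhere.

### 1.3 The almost-inactive sets

For $\alpha\ge0$ and $t\ge0$ let

$$m_\alpha(t):=\mu\{x\in D:\ |g_\alpha(x)|\le t\}.$$

Since $g_0=p_0$, the measure condition of [12] takes the following form.

**Assumption 1.** There are $\kappa>0$ and $C>0$ with $m_0(t)\le Ct^\kappa$ for all $t>0$.

By monotonicity the inequality also holds for $t=0$. The rates are expressed by the exponents

$$d:=\begin{cases}\frac1{2-\kappa}&\text{if }\kappa\le1,\\[2pt] \frac{\kappa+1}2&\text{if }\kappa>1,\end{cases}\qquad\theta:=\min(d,1).$$

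Direct substitution gives $\kappa\theta=2d-1$, and $\theta\le1$ then yields

$$\kappa\theta=2d-1,\qquad \theta\le d\le\frac{\kappa+1}2. \tag{1.3}$$

### 1.4 The discretization

The hypothesis of [12] on the operators $S_h$ is the following.

**Assumption 2.** There are continuous, increasing functions $\delta_2,\delta_\infty:[0,\infty)\to[0,\infty)$, vanishing at zero, such that for all $h>0$ and $\alpha\ge0$

$$\begin{aligned}\|(S-S_h)u_{\alpha,h}\|_Y+\|(S^*-S_h^*)(y_{\alpha,h}-z)\|_2&\le\delta_2(h),\\ \|(S^*-S_h^*)(y_{\alpha,h}-z)\|_\infty&\le\delta_\infty(h).\end{aligned}$$

The $L^2$-bound on the adjoint error will not be needed. From now on we omit the argument $h$ of $\delta_2$ and $\delta_\infty$. For $\alpha\le\alpha_{\max}$ and $h<h_{\max}$ the numbers $\alpha,\delta_2,\delta_\infty$ are bounded, so a higher power of any of them is at most $c$ times a lower one.

## 2 Robust discretization error estimates

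The following lemma compares the solution of $(\mathrm P_\beta)$ with any pair $(u,y)$ that satisfies the optimality system up to residuals. It needs neither Assumption 1 nor Assumption 2.

**Lemma 2.1.** *Let $\beta\ge0$, $u\in U_{ad}$, $y\in Y$, and $r\in L^\infty(D)$ with $\|r\|_\infty\le\rho$. Suppose that*

$$\big(\beta u+S^*(y-z)+r\big)(u_\beta-u)\ge0\qquad\text{a.e. on }D.$$

*Then*

$$\|y-y_\beta\|_Y^2\le\|Su-y\|_Y^2+2M\rho\,m_\beta(\rho), \tag{2.1}$$

$$\|u-u_\beta\|_1\le M\,m_\beta\big(K\|y-y_\beta\|_Y+\rho\big). \tag{2.2}$$

*Proof.* Put $w:=u-u_\beta$ and $e:=y-y_\beta$. The hypothesis reads $(g_\beta+\beta w+S^*e+r)\,w\le0$, and (1.2) gives $g_\beta w=|g_\beta|\,|w|$. Therefore

$$\beta w^2+(S^*e)\,w\le(\rho-|g_\beta|)\,|w|\qquad\text{a.e. on }D. \tag{2.3}$$

The right-hand side is at most $M\rho$ where $|g_\beta|\le\rho$, and is nonpositive elsewhere. Integration gives $(e,Sw)_Y\le M\rho\,m_\beta(\rho)$. Since $Sw-e=Su-y$, we obtain (2.1) from

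$$\|e\|_Y^2\le\|e\|_Y^2+\|Sw\|_Y^2=\|Su-y\|_Y^2+2(e,Sw)_Y. \tag{2.4}$$

Where $w\ne0$, division of (2.3) by $|w|$ yields

$$\beta|w|+|g_\beta|\le K\|e\|_Y+\rho. \tag{2.5}$$

Together with $|w|\le M$, this proves (2.2). $\square$

We can now prove [12, Theorem 2.3]. The endpoint $\alpha=0$ is included.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold, and fix $h_{\max},\alpha_{\max}>0$. There is $c>0$ such that, for all $h<h_{\max}$ and $\alpha\in[0,\alpha_{\max}]$,*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\le c\big(\delta_2+\delta_\infty^{d}+\alpha^{d-1/2}\delta_\infty^{1/2}\big),\\
\|p_\alpha-p_{\alpha,h}\|_\infty&\le c\big(\delta_2+\delta_\infty^{\min(d,1)}+\alpha^{d-1/2}\delta_\infty^{1/2}\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\big(\delta_2^\kappa+\delta_\infty^{\kappa\min(d,1)}+\alpha^{\kappa(d-1/2)}\delta_\infty^{\kappa/2}+\alpha^{\kappa\min(d,1)}\big).
\end{aligned}$$

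*Proof.* We first regard $(\mathrm P_\alpha)$ as a perturbation of (P). By (1.2), Lemma 2.1 applies with $\beta=0$, $(u,y)=(u_\alpha,y_\alpha)$, $r=\alpha u_\alpha$, and $\rho=M\alpha$. Estimate (2.1) and Assumption 1 give $\|y_\alpha-y_0\|_Y^2\le c\,\alpha^{\kappa+1}$. With (1.3) it follows that

$$\|g_\alpha-g_0\|_\infty\le M\alpha+K\|y_\alpha-y_0\|_Y\le c\,\alpha^\theta .$$

Thus $(\mathrm P_\alpha)$ inherits the measure condition in the form

$$m_\alpha(t)\le m_0(t+c\,\alpha^\theta)\le c\,(t+\alpha^\theta)^\kappa\qquad\forall t\ge0. \tag{2.6}$$

Next we regard $(\mathrm P_{\alpha,h})$ as a perturbation of $(\mathrm P_\alpha)$. By (1.2) and Assumption 2, Lemma 2.1 applies with

$$\beta=\alpha,\qquad (u,y)=(u_{\alpha,h},y_{\alpha,h}),\qquad r=(S_h^*-S^*)(y_{\alpha,h}-z),\qquad\rho=\delta_\infty, \tag{2.7}$$

and $\|Su-y\|_Y\le\delta_2$. From (2.1), (2.6), and (1.3) we get

$$\|y_\alpha-y_{\alpha,h}\|_Y^2\le\delta_2^2+c\,\delta_\infty(\delta_\infty+\alpha^\theta)^\kappa\le\delta_2^2+c\big(\delta_\infty^{2d}+\alpha^{2d-1}\delta_\infty\big),$$

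which is the first estimate. As $p_{\alpha,h}-p_\alpha=S^*(y_{\alpha,h}-y_\alpha)+r$, the second one follows:

$$\|p_\alpha-p_{\alpha,h}\|_\infty\le\eta:=K\|y_\alpha-y_{\alpha,h}\|_Y+\delta_\infty\le c\big(\delta_2+\delta_\infty^\theta+\alpha^{d-1/2}\delta_\infty^{1/2}\big).$$

Finally, (2.2) and (2.6) give $\|u_\alpha-u_{\alpha,h}\|_1\le M\,m_\alpha(\eta)\le c\,(\eta+\alpha^\theta)^\kappa$. Inserting the bound on $\eta$ yields the third estimate. $\square$

The regularization error estimate, which [12] takes from [14], has been proved along the way to the extent that it is needed. The state rate $\alpha^{(\kappa+1)/2}$ is known from [3, Theorem 11]. For $\kappa<1$, that theorem also gives $\|u_\alpha-u_0\|_1\le c\,\alpha^\kappa$. This is sharper than what (2.2) provides, but it is not required here.

**Remark 2.3.** In [12, Remark 1.9] an a-priori version of Assumption 2 is considered, in which the errors are evaluated at $u_\alpha$ and $y_\alpha$. Theorem 2.2 holds under that version too, provided that the norms $\|S_h^*\|_{\mathcal L(Y,L^\infty(D))}$ are bounded for $h<h_{\max}$. With $w=u_{\alpha,h}-u_\alpha$ and $e=y_{\alpha,h}-y_\alpha$ one has

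$$g_{\alpha,h}=g_\alpha+\alpha w+S_h^*e+(S_h^*-S^*)(y_\alpha-z),\qquad S_hw-e=(S-S_h)u_\alpha .$$

Hence (2.3)–(2.5) hold with $S_h$ in place of $S$ and with $K$ replaced by the uniform bound. Inequality (2.6) does not involve the discretization, and the rest of the proof is unchanged.

## 3 A-priori choice of the regularization parameter

A third application of the lemma gives the parameter choice rule of [12, Theorem 3.1], without a triangle inequality through $u_\alpha$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and fix $h_{\max}>0$. There is $c>0$ such that, for all $h<h_{\max}$ and $0\le\alpha\le\delta_\infty(h)$,*

$$\begin{aligned}
\|y_0-y_{\alpha,h}\|_Y&\le c\big(\delta_2+\delta_\infty^{d}\big),\\
\|p_0-p_{\alpha,h}\|_\infty&\le c\big(\delta_2+\delta_\infty^{\min(d,1)}\big),\\
\|u_0-u_{\alpha,h}\|_1&\le c\big(\delta_2^\kappa+\delta_\infty^{\kappa\min(d,1)}\big).
\end{aligned}$$

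*These estimates remain true with $(\kappa+1)/2$ in place of $d$.*

*Proof.* By (1.3) it suffices to prove the last assertion. We use Lemma 2.1 with $\beta=0$, $(u,y)=(u_{\alpha,h},y_{\alpha,h})$, and

$$r=\alpha u_{\alpha,h}+(S_h^*-S^*)(y_{\alpha,h}-z),\qquad\rho=(M+1)\delta_\infty .$$

Estimate (2.1) and Assumption 1 give $\|y_0-y_{\alpha,h}\|_Y^2\le\delta_2^2+c\,\delta_\infty^{\kappa+1}$. The other two estimates follow from

$$\|p_0-p_{\alpha,h}\|_\infty\le K\|y_0-y_{\alpha,h}\|_Y+\delta_\infty$$

and from (2.2), which yields $\|u_0-u_{\alpha,h}\|_1\le c\,(K\|y_0-y_{\alpha,h}\|_Y+\rho)^\kappa$. $\square$

The choice $\alpha=\delta_\infty(h)$ is the rule of [12], and $\alpha=0$ is the setting of [5].

## 4 Sharper estimates for positive regularization parameters

For fixed $\alpha>0$, the state and adjoint bounds of Theorem 2.2 are only of order $\delta_\infty^{1/2}$, and the control bound does not tend to zero with $h$. At the end of [12, Section 2], Wachsmuth asks for robust estimates that also retain rates similar to the classical ones for $\alpha>0$. Such estimates follow from the term $\beta w^2$ in (2.3), which we have so far discarded.

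**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and fix $h_{\max},\alpha_{\max}>0$. Put $\eta:=K\|y_\alpha-y_{\alpha,h}\|_Y+\delta_\infty$. There is $c>0$ such that, for all $h<h_{\max}$ and $\alpha\in(0,\alpha_{\max}]$,*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y^2&\le\delta_2^2+c\,\frac{\delta_\infty^2}{\alpha+\delta_\infty}\,(\delta_\infty+\alpha^\theta)^\kappa,\\
\|p_\alpha-p_{\alpha,h}\|_\infty&\le\eta,\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\,\frac{\eta}{\alpha+\eta}\,(\eta+\alpha^\theta)^\kappa .
\end{aligned}$$

*If $\kappa\ge1$, then in particular*

$$\|y_\alpha-y_{\alpha,h}\|_Y+\|p_\alpha-p_{\alpha,h}\|_\infty+\|u_\alpha-u_{\alpha,h}\|_1\le c\,(\delta_2+\delta_\infty). \tag{4.1}$$

*Proof.* We return to the proof of Lemma 2.1 with the data (2.7). The function $f:=\delta_\infty|w|-\alpha w^2$ satisfies $f\le M\delta_\infty$ and $f\le\delta_\infty^2/(4\alpha)$. Hence $(\alpha+\delta_\infty)f\le(M+1)\delta_\infty^2$. By (2.3), the product $(S^*e)w$ is at most $f$, and it is nonpositive where $|g_\alpha|>\delta_\infty$. Thus

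$$(e,Sw)_Y\le(M+1)\,\frac{\delta_\infty^2}{\alpha+\delta_\infty}\,m_\alpha(\delta_\infty),$$

and the first estimate follows from (2.4) and (2.6). The second estimate was shown in the proof of Theorem 2.2.

By (2.5), $w$ vanishes outside $\{|g_\alpha|\le\eta\}$, and $\alpha|w|\le\eta$. Since also $|w|\le M$, we have $(\alpha+\eta)|w|\le(M+1)\eta$. Integration and (2.6) give the third estimate.

Now let $\kappa\ge1$, so that $\theta=1$. The first estimate becomes

$$\|y_\alpha-y_{\alpha,h}\|_Y^2\le\delta_2^2+c\,\delta_\infty^2(\alpha+\delta_\infty)^{\kappa-1}\le\delta_2^2+c\,\delta_\infty^2 .$$

Therefore $\eta\le c\,(\delta_2+\delta_\infty)$. The third estimate then gives $\|u_\alpha-u_{\alpha,h}\|_1\le c\,\eta\,(\alpha+\eta)^{\kappa-1}\le c\,\eta$, and (4.1) follows. $\square$

For every $\kappa>0$ and fixed $\alpha>0$, all three errors are $O(\delta_2+\delta_\infty)$. For $\alpha\searrow0$, the bounds reduce to those of Theorem 3.1 with $\alpha=0$. This answers the question of [12], with one qualification. The classical estimate for fixed $\alpha$ bounds the state error and the $L^2$-error of the control by $\delta_2$ alone, whereas our bounds also contain $\delta_\infty$.

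## 5 Conclusion

The robust error estimates of [12] follow, under their original assumptions and for all $\kappa>0$, from the pointwise inequality (2.3). Its first application transfers the measure condition to the regularized problem, and its second bounds the discretization error. The same inequality gives the a-priori parameter choice and, for $\kappa\ge1$, the estimate (4.1), whose right-hand side does not depend on $\alpha\in(0,\alpha_{\max}]$.

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35(2):608–633, 2007.

[2] C. Clason, T. B. T. Do, and F. Pörner. Error estimates for the approximation of multibang control problems. arXiv:1803.04298, 2018.

[3] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797, 2017.

[4] N. von Daniels and M. Hinze. Variational discretization of a control-constrained parabolic bang-bang optimal control problem. *J. Comput. Math.*, 38(1):14–40, 2020.

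[5] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51(2):931–939, 2012.

[6] F. Fuica. A posteriori error estimates for a bang-bang optimal control problem. arXiv:2409.03064, 2024.

[7] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

[8] W. Gong and N. Yan. Robust error estimates for the finite element approximation of elliptic optimal control problems. *J. Comput. Appl. Math.*, 236(6):1370–1381, 2011.

[9] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–63, 2005.

[10] F. Pörner and D. Wachsmuth. Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. arXiv:1705.01427, 2017.

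[11] D. Wachsmuth. Adaptive regularization and discretization of bang-bang optimal control problems. *Electron. Trans. Numer. Anal.*, 40:249–267, 2013.

[12] D. Wachsmuth. Robust error estimates for regularization and discretization of bang-bang control problems. *Comput. Optim. Appl.*, doi:10.1007/s10589-014-9645-0. Numbering follows the version of September 2, 2015.

[13] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17(3):858–886, 2011.

[14] G. Wachsmuth and D. Wachsmuth. On the regularization of optimization problems with inequality constraints. *Control Cybernet.*, 40(4):1125–1154, 2011.
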